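# One Energy Inequality for Ideal Atomic Decomposition in Pairs of Orthonormal Bases

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose a signal of length $N$ is a sum of $k$ spikes and sinusoids. When do these atoms form its sparsest decomposition, and when does $\ell^1$ minimization find them? Donoho and Huo showed that $k<\sqrt N$ settles the first question and $k<\sqrt N/2$ the second. The usual proofs use a separate estimate for each threshold.**

**We derive both thresholds from one inequality, obtained by expanding a square. The proof is self-contained and applies to any two orthonormal bases of $\mathbf R^N$ or $\mathbf C^N$, with $\sqrt N$ replaced by the reciprocal of their mutual coherence $M$. A second short argument, which adds two inequalities with suitable weights, recovers the finer $\ell^1$ thresholds $(1+M^{-1})/2$ of Donoho and Huo and $(\sqrt2-\frac12)M^{-1}$ of Elad and Bruckstein.**

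**All of these thresholds are known. The simplification concerns the two theorems taken together. For the $\ell^1$ theorem alone, our proof is about as short as the best known one.**

***Index Terms*—Basis pursuit, mutual coherence, overcomplete representation, sparse decomposition, uncertainty principle.**

## I. Introduction

A signal containing both clicks and tones is described economically by drawing on two bases at once. The price is that the description is no longer unique, and one needs a rule for choosing among the candidates.

Let $\Phi_1=\{\varphi_{1,t}\}$ and $\Phi_2=\{\varphi_{2,w}\}$ be orthonormal bases of $\mathbf R^N$ or $\mathbf C^N$, viewed as matrices of column vectors. Merge them into the dictionary $\Phi=[\Phi_1\ \Phi_2]$, whose atoms we write as $\varphi_\gamma$. A *decomposition* of $S$ is a vector $\beta$ with $\Phi\beta=S$. One may choose a decomposition by counting its nonzero entries,

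$$(P_0):\quad \min\|\beta\|_0,\qquad\text{s.t. } \Phi\beta=S,$$

or by the convex rule known as Basis Pursuit [2],

$$(P_1):\quad \min\|\beta\|_1,\qquad\text{s.t. } \Phi\beta=S.$$

Donoho and Huo [4] proved that both rules return the atoms from which $S$ was built, provided there are few enough of them. They called this *ideal atomic decomposition*. The permitted number of atoms is governed by the mutual coherence

$$M=\max_{t,w}|\langle\varphi_{1,t},\varphi_{2,w}\rangle|>0.$$

### A. Time–Frequency Decomposition

The central example is the pair of spikes and sinusoids,

$$\varphi_{1,t}(s)=1_{\{s=t\}},\qquad \varphi_{2,w}(s)=N^{-1/2}e^{2\pi iws/N},\qquad 0\le s,t,w<N,$$

for which $M^{-1}=\sqrt N$. For this pair, the next two statements are Theorems I.1 and I.2 of [4].

*Theorem I.1:* Let $\Phi$ be the union of two orthonormal bases, and let $S=\Phi\alpha$. If

$$\|\alpha\|_0<M^{-1},$$

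then $\alpha$ is the only solution of $(P_0)$. For spikes and sinusoids with $N$ a perfect square, some sum of exactly $\sqrt N$ atoms gives $(P_0)$ more than one solution.

*Theorem I.2:* Let $\Phi$ be the union of two orthonormal bases, and let $S=\Phi\alpha$. If

$$\|\alpha\|_0<\tfrac12M^{-1},$$

then $\alpha$ is the only solution of $(P_1)$ and the only solution of $(P_0)$. For spikes and sinusoids with $N$ a perfect square, some sum of exactly $\sqrt N$ atoms gives $(P_1)$ more than one solution.

Both thresholds come from one fact. A set of $m$ coordinates carries at most the fraction $\sqrt{mM/2}$ of the $\ell^1$ norm of a null vector of $\Phi$. If $\alpha$ has $k$ nonzero entries, a rival in $(P_0)$ requires $2k$ coordinates to carry all of that norm. A rival in $(P_1)$ requires $k$ coordinates to carry half of it.

### B. Finer Thresholds

For general pairs of bases, [4, Theorem VII.1] allows slightly more atoms than Theorem I.2. Elad and Bruckstein [7] allow nearly twice as many when $M$ is small. The following form of their result contains both bounds.

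*Theorem I.3:* Let $\Phi$ be the union of two orthonormal bases, and let $S=\Phi\alpha$, where $\alpha$ uses the atoms of $\Phi_1$ indexed by $T$ and those of $\Phi_2$ indexed by $W$. Put $p=M|T|$ and $q=M|W|$. If

$$\max(p,q)+2pq<1,\tag{1.1}$$

then $\alpha$ is the only solution of $(P_1)$ and the only solution of $(P_0)$. Condition (1.1) holds whenever

$$\|\alpha\|_0<\tfrac12(1+M^{-1})\qquad\text{or}\qquad\|\alpha\|_0<(\sqrt2-\tfrac12)M^{-1}.$$

### C. Relation to Earlier Proofs

In [4], Theorem I.1 rests on the uncertainty principle of Donoho and Stark [6], while Theorem I.2 rests on the evaluation of certain auxiliary optimization problems. The shortest treatment we know keeps this division; Kutyniok's survey [12, Sections 2.2 and 2.4] sets it out in full.

- For $(P_1)$, one follows Donoho and Elad [3] or Gribonval and Nielsen [9] and shows that every null vector $\delta$ obeys $|\delta_\gamma|\le\|\delta\|_1/(1+M^{-1})$.
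- For $(P_0)$, that estimate reaches only $(1+M^{-1})/2$. To reach $M^{-1}$, one also proves a lower bound on the product of the two support sizes [6], [7].

We replace these two estimates by one. It requires no bound on individual coefficients and no separate count of the atoms in each basis.

The ingredients are not new. The energy estimate in Section II is the one behind the uncertainty principle of Elad and Bruckstein [7]. Bandeira, Lewis, and Mixon [1, Theorem 2] state an equivalent form in terms of numerical sparsity. Deducing $\ell^1$ recovery from a comparison of the $\ell^1$ and $\ell^2$ norms on the null space is the method of Kashin and Temlyakov [10] and Zhang [14]. The triangle inequality step (3.2) is from [4]. Our observation is that these pieces, put together, give both theorems with exactly their original constants. We have not seen this written down, although it may be known to specialists.

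Condition (1.1) was found in [7] through a linear program. Other derivations and extensions appear in [9], [11], [13], and Feuer and Nemirovski [8] showed that the resulting threshold is tight for general pairs of bases. Our proof starts from the two inequalities that Donoho and Kutyniok add with equal weights in [5, Lemma 2.1]. Unequal weights give (1.1) directly.

### D. Contents

Section II proves the inequality, and Section III deduces the two thresholds. Section IV verifies the examples of nonuniqueness. Section V proves Theorem I.3. Section VI describes the limits of the simplification. No proof relies on a cited result.

## II. An Uncertainty Principle

For a set $E$ of indexes, let $\delta_E$ denote the restriction of $\delta$ to $E$.

*Lemma II.1:* If $\Phi\delta=0$, then for every set $E$ of indexes,

$$\|\delta_E\|_1^2\le\tfrac12M\,|E|\,\|\delta\|_1^2.\tag{2.1}$$

*Proof:* Write $\delta=(x,y)$. Expanding $\|\Phi_1x+\Phi_2y\|_2^2=0$ gives

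$$\|\delta\|_2^2=-2\operatorname{Re}\langle\Phi_1x,\Phi_2y\rangle\le2M\|x\|_1\|y\|_1\le\tfrac12M\|\delta\|_1^2,$$

where the last step is $4ab\le(a+b)^2$. By Cauchy–Schwarz, $\|\delta_E\|_1^2\le|E|\,\|\delta\|_2^2$. □

## III. Uniqueness of $\ell^0$ and $\ell^1$ Optimization

Let $\alpha\ne\beta$ be decompositions of $S$. Put $k=\|\alpha\|_0$ and $\delta=\beta-\alpha$, so that $\Phi\delta=0$ and $\delta\neq0$.

*The threshold in Theorem I.1:* Take $E=\operatorname{supp}\delta$ in (2.1). Then

$$\|\alpha\|_0+\|\beta\|_0\ge|E|\ge2M^{-1}.\tag{3.1}$$

So $k<M^{-1}$ forces $\|\beta\|_0>k$. □

*The threshold in Theorem I.2:* Take $E=\operatorname{supp}\alpha$. Off $E$ we have $|\beta_\gamma|-|\alpha_\gamma|=|\delta_\gamma|$, and on $E$ we have $|\beta_\gamma|-|\alpha_\gamma|\ge-|\delta_\gamma|$. Summing,

$$\|\beta\|_1-\|\alpha\|_1\ge\|\delta\|_1-2\|\delta_E\|_1.\tag{3.2}$$

By (2.1), the right side is at least $(1-\sqrt{2kM})\|\delta\|_1$, which is positive when $k<\frac12M^{-1}$. The assertion about $(P_0)$ follows from Theorem I.1. □

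## IV. The Picket Fence

The examples of nonuniqueness come from the picket fence used in [4], [6]. Take spikes and sinusoids with $N=n^2$, so that $M^{-1}=n$. Let $S$ equal $1$ at the multiples of $n$ and $0$ elsewhere. Summing a geometric series shows that

$$S=\sum_{l=0}^{n-1}\varphi_{1,ln}=\sum_{l=0}^{n-1}\varphi_{2,ln}.\tag{4.1}$$

These are two distinct decompositions $\alpha^1,\alpha^2$, each with $\ell^0$ and $\ell^1$ norm equal to $n$.

By (3.1), any decomposition $\beta\ne\alpha^1$ has $\|\beta\|_0\ge2n-n=n$. Thus both $\alpha^1$ and $\alpha^2$ solve $(P_0)$.

By (4.1) and orthonormality, $\langle\varphi_\gamma,S\rangle\in\{0,1\}$ for every atom. Hence any decomposition $\beta$ obeys

$$n=\langle S,S\rangle=\sum_\gamma\beta_\gamma\langle\varphi_\gamma,S\rangle\le\|\beta\|_1.$$

Thus both also solve $(P_1)$. This completes the proofs of Theorems I.1 and I.2. □

## V. Mutual Incoherence and the Finer Thresholds

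We now prove Theorem I.3. By symmetry, assume $p\le q$.

*Uniqueness for $(P_1)$:* Suppose $\beta\ne\alpha$ is a decomposition with $\|\beta\|_1\le\|\alpha\|_1$, and write $\beta-\alpha=(x,y)$. Let $u,u'$ be the $\ell^1$ norms of $x$ on and off $T$, and let $v,v'$ be those of $y$ on and off $W$. By (3.2), $u'+v'\le u+v$. Since $\beta\neq\alpha$, this also gives $u+v>0$.

Pairing $\Phi_1x+\Phi_2y=0$ with single atoms gives $|x_t|\le M\|y\|_1$ and $|y_w|\le M\|x\|_1$. Therefore

$$u\le p(v+v'),\qquad v\le q(u+u').$$

Multiply the first inequality by $1+q$, multiply the second by $1+p$, and add. The result is

$$(1-pq)(u+v)\le(q+pq)u'+(p+pq)v'\le(q+pq)(u+v).$$

Hence $q+2pq\ge1$, contrary to (1.1).

*Uniqueness for $(P_0)$:* If $p+q\ge1$, then $q\ge\frac12$, and so $q+2pq\ge q+p\ge1$. Thus (1.1) implies $p+q<1$, which is the hypothesis of Theorem I.1.

*The two numerical thresholds:* Put $k=\|\alpha\|_0$, so that $p+q=kM$. If $k<(\sqrt2-\frac12)M^{-1}$, then

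$$q+2pq=2q\left(p+\tfrac12\right)\le\tfrac12\left(p+q+\tfrac12\right)^2<1.$$

Suppose instead that $k<\frac12(1+M^{-1})$, that is, $(2k-1)M<1$. The case $k=0$ is trivial, so let $k\ge1$. If $T$ is empty, then $p=0$ and $q=kM\le(2k-1)M<1$. Otherwise $p\le q\le(k-1)M<\frac12$. In either case $q+2pq<1$. □

## VI. Discussion

### A. Why One Inequality Suffices

For spikes and sinusoids, the estimate of [4, Theorem III.1] limits the share of a null vector's $\ell^1$ norm on $m$ coordinates to $m/(1+\sqrt N)$. Lemma II.1 limits it to $\sqrt{m/(2\sqrt N)}$. Both bounds reach $\frac12$ near $m=\sqrt N/2$, so they do about equally well for $(P_1)$.

The linear bound reaches $1$ at $m=1+\sqrt N$, whereas the square root stays below $1$ until $m=2\sqrt N$. That extra range is what $(P_0)$ needs. It cannot be extended when $N$ is a perfect square, since the null vector $\alpha^1-\alpha^2$ of Section IV gives equality in (2.1) with $E$ its support.

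### B. Limits of the Simplification

The saving is modest, because the known proofs are already short. Sections II–IV prove Theorems I.1 and I.2 in full with one uncertainty estimate in place of two. For Theorem I.2 in isolation, we do not claim to improve on the argument of [3], [9], which is of similar length and also covers dictionaries that are not unions of two bases.

Lemma II.1 alone misses the threshold of [4, Theorem VII.1] by the additive term $\frac12$, and that theorem is obtained here by the separate argument of Section V. The multiscale results of [4] on wavelets and ridgelets are not treated.
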